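# Points Versus Hypotheses in One-Grab Sampling

Claude

*Autonomous unpublished manuscript*

**Abstract**—One-grab sampling finds all structures in a dataset from few points, but generates many model hypotheses. RANSAC tests few hypotheses, but draws many points. We study the best possible compromise. The setting is $C$ disjoint structures of equal size, each determined by $k$ points, with uniform sampling with replacement and with the tested $k$-tuples chosen in advance. For fixed $k$, fixed confidence and $C\to\infty$, a budget of $bC^k\ln C$ hypotheses, $b>1$, requires $(a_k(b)+o(1))\,C\ln C$ points. We show that: (i) drawing random tuples inside a single grab needs at most $(2k-1)/(2k-2)$ times the optimal number of points; (ii) for $k=2$ this scheme is never optimal, and several small exhaustive grabs are optimal for every $b$; and (iii) for every $k\ge3$ it is exactly optimal on an interval $1<b\le b_k$, but not for large $b$. The main step is an extremal theorem. For $k\ge3$, below a constant normalized density, random $k$-uniform hypergraphs minimize, to first order in the exponent, the probability that a sparse random vertex set contains no edge. The competing hypergraphs need satisfy no regularity, codegree or girth condition.

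**Index Terms**—One-grab sampling, RANSAC, sample size, hypothesis generation, independent sets in hypergraphs

## 1 Introduction

Fitting multiple structures by sampling has two costs. Points must be acquired and stored, and hypotheses must be computed from minimal $k$-tuples and then verified. A structure is discovered only if some tested tuple lies entirely inside it.

The two standard methods each minimize one of these costs. Suppose that there are $C$ structures of equal size. The SWIFT method of Jaberi, Pensky and Foroosh [1] takes one grab that is just large enough to contain $k$ points of every structure. This needs about $C\ln C$ points, but enumerating their tuples produces about $(C\ln C)^k/k!$ hypotheses. Already in the first example of [1], 66 points generate 2145 hypotheses for eight lines. RANSAC [2] draws a fresh tuple each time. It needs only about $C^k\ln C$ hypotheses, but $k$ times as many points. The comparison of the two methods in [1, Fig. 16] counts points alone. This leads to our question:

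"*If only $m$ tuples may be tested, how many points must be grabbed, and how should the tuples overlap, so that with probability $1-\delta$ every structure contains a tested tuple?*"

We study it for tuples chosen before the data are seen, with $k,\delta$ fixed and $C\to\infty$. There are three findings.

(i) Both costs can be kept within constant factors of their separate minima. An explicit curve gives the required number of points within a factor $1+1/(2k-2)$.

(ii) For $k=2$ (lines), the exact trade-off is attained by several small grabs, each enumerated completely.

(iii) For $k\ge3$ (planes, homographies, fundamental matrices), the answer is different. If the budget exceeds that of RANSAC by a sufficiently small constant factor, no arrangement beats random tuples in one grab. This is our main result.

Section 2 reviews earlier work, and Section 3 states the method and its guarantees. Sections 4 and 5 give numerical values and examples, and Section 6 concludes. The proofs are in the Appendix.

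## 2 Related Work

**Sampling Methods.** With unlimited hypotheses, our question is the double Dixie cup problem [3], for which [1] gives finite-population bounds. With unlimited points, the Harris inequality [4] shows that the RANSAC count is asymptotically optimal. Drawing tuples inside subsamples is an established practice [5]. We know of no earlier optimality result for the two budgets together.

**Nonexistence Probabilities.** A structure is missed when its sampled points form an independent set in the hypergraph of tested tuples. Mousset et al. [6] approximate this probability by truncated cumulant expansions. Jenssen et al. [7], [8] find its exponent, in the regime relevant here, for hypergraphs with tree-like local structure. Our function $\Phi$ is, for $k=3$, their rate for triangle-free random graphs [7]. Lower bounds on the number of independent sets are also known when short cycles are excluded [9], [10]. Those results assume local sparsity, whereas a sampling design may overlap its tuples arbitrarily. Theorem 4 shows that $\Phi$ is extremal among *all* hypergraphs of low density. Its proof uses the standard relative entropy bound (see [11]) and, like [8], a comparison with a tree. The new steps are a pruning argument and a proof that overlaps of two edges outweigh all longer cycles.

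**Extremal Bounds.** For graphs, disjoint cliques minimize the independence polynomial [12], [13], so the inequality behind our case $k=2$ is essentially known. For general hypergraphs, the classical tool is de Caen's extension [14] of the Moon–Moser inequality. Theorem 3 adapts that argument, using the occupancy method of [15]. De Caen's bound on Turán densities was recently improved by a Poisson method [16]. That work concerns the existence of large independent sets, where the extremal constant remains unknown. Theorem 4 determines an extremal value exactly.

## 3 Proposed Method

### 3.1 Definitions and Notations

We use the multinomial model of [1], writing $k\ge2$ for its parameter $\varepsilon$. Each of $r$ sampled points belongs to one of $C$ structures, uniformly and independently. Put $p=1/C$.

A *design* $H$ is a family of $m$ subsets of size $k$ (edges) of the $r$ sample positions (vertices). It *succeeds* if every structure contains an edge. SWIFT with full enumeration is the complete design, and RANSAC is a design with disjoint edges. By averaging, a randomized design is no better than the best fixed one.

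A vertex set is *independent* if it contains no edge. Let $X$ contain each vertex independently with probability $p$, and define
$$q(H)=P(X\text{ is independent}),\quad \Lambda(H)=-\ln q(H),\quad \lambda=rp,\quad \mu=mp^k .$$
Then
$$1-Cq(H)\le P(H\text{ succeeds})\le(1-q(H))^C. \tag{1}$$
The left side is a union bound. The right side holds because the indicators "point $v$ lies in structure $i$" are negatively associated [17]: for increasing events determined by disjoint groups of them, the probability of the intersection is at most the product of the probabilities. Thus, for success with probability $1-\delta$,
$$\Lambda\ge\ln(C/\delta)\ \text{ is sufficient, and }\ \Lambda\ge\ln C-O_\delta(1)\ \text{ is necessary.} \tag{2}$$

The Harris inequality [4] states that decreasing events in a product space are positively correlated. It gives $q(H)\ge(1-p^k)^m$, so at least $(1-o(1))C^k\ln C$ hypotheses are always needed. For $b>1$, let $r^*(C,b)$ be the least number of points of a design that has at most $bC^k\ln C$ edges and succeeds with probability at least $1-\delta$.

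Finally, let $h(t)=1-t+t\ln t$, with $h(0)=1$, and put
$$\Phi(\lambda,\mu)=\min_{0\le t\le1}\,[\lambda h(t)+\mu t^k],\qquad R_k(b)=\max_{0\le t<1}\frac{1-bt^k}{h(t)}. \tag{3}$$
For $\lambda,\mu>0$, the minimizer in $\Phi$ is the unique root in $(0,1)$ of
$$\lambda\ln(1/t)=k\mu t^{k-1}. \tag{4}$$
The function $\Phi$ is continuous, homogeneous of degree one and strictly increasing in each argument, and $\Phi(R_k(b),b)=1$.

### 3.2 The Trade-Off

**Theorem 1.** *Fix $k\ge2$, $\delta\in(0,1)$ and $b>1$. The limit*
$$a_k(b)=\lim_{C\to\infty}\frac{r^*(C,b)}{C\ln C}$$
*exists and has the following properties.*

*(i) $\frac{2k-2}{2k-1}R_k(b)\le a_k(b)\le R_k(b)$.*

*(ii) If $x>0$ is defined by $b=\dfrac{x^2}{2(x-\ln(1+x))}$, then $a_2(b)=\dfrac{x}{x-\ln(1+x)}<R_2(b)$.*

*(iii) For every $k\ge3$ there is $b_k>1$ such that $a_k(b)=R_k(b)$ for $1<b\le b_k$.*

*(iv) For every $k$, $a_k(b)<R_k(b)$ for all sufficiently large $b$.*

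### 3.3 Upper Bounds on the Sample Size

The curve $R_k$ is achieved by random tuples in one grab. The guarantee holds for every $C\ge2$.

**Theorem 2.** *Let $r\ge k$, $\lambda=r/C$ and $\mu>0$, and let $t$ solve (4). If at least $\mu C^k$ tuples are drawn uniformly and independently from the $r$ grabbed points, the failure probability is at most*
$$C\,t^{1-k}e^{-\Phi(\lambda,\mu)}.$$

Solving for $r$ and $m$ gives Algorithm 1, which fails with probability at most $\delta$. The parameter $t$ selects the compromise.

**Algorithm 1. Random Tuples in One Grab**

*Input:* $k$, $C$, $\delta$ and $t\in(0,1)$.

1. Set $L:=\ln(C/\delta)+(k-1)\ln(1/t)$.
2. Set $r:=\max\{k,\lceil CL/(h(t)+\frac tk\ln\frac1t)\rceil\}$.
3. Set $m:=\lceil C^{k-1}r\ln(1/t)/(kt^{k-1})\rceil$.
4. Grab $r$ points, and test $m$ independent uniform $k$-subsets of them.

A competing design takes disjoint groups of about $xC$ points and tests every tuple inside each group.

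**Proposition 1.** *For $x>0$, let $L_k(x)=x-\ln\sum_{j<k}x^j/j!$. If $b>\max\{1,\,x^k/(k!\,L_k(x))\}$, then $a_k(b)\le x/L_k(x)$.*

### 3.4 Lower Bounds on the Sample Size

For $0<z\le1$, let $t_z\in(0,1)$ solve $\lambda(1-t)=k\mu(zt)^{k-1}$, and put
$$\Psi(\lambda,\mu)=\lambda\int_0^1(1-t_z)\,dz .$$
Like $\Phi$, this function is continuous, homogeneous and strictly increasing in each argument.

**Theorem 3.** *Let $\tilde p=-\ln(1-p)$ and $\kappa=(2k-1)/(2k-2)$. Every design with $m\ge1$ satisfies $\Lambda(H)\le\Psi(r\tilde p,m\tilde p^{\,k})$. Moreover, for all $\lambda,\mu>0$,*
$$\Phi(\lambda,\mu)<\Psi(\lambda,\mu)\le\Phi(\kappa\lambda,\mu). \tag{5}$$

The first inequality in (5) is strict, so this classical argument never matches Theorem 2. The next theorem does.

**Theorem 4.** *For every $k\ge3$ there are $\gamma,K>0$ such that, whenever $p\le\gamma$ and $1-\gamma\le t\le1$, every $k$-uniform hypergraph $H$ satisfies*
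$$\Lambda(H)\le\lambda h(t)+\mu t^k+Kp(\lambda+\mu).$$

In particular, if $\mu/\lambda$ is below a constant depending on $k$, then $\Lambda(H)\le\Phi(\lambda,\mu)+O(p\lambda)$. By Theorem 1(ii), the statement is false for $k=2$.

## 4 Numerical Evaluation

Table 1 evaluates parts (i) and (ii) of Theorem 1.

**Table 1.** Value of, or bounds on, $a_k(b)$, rounded to three figures.

| $k$ | $b=2$ | $b=10$ |
|---|---|---|
| 2 | 2.46 (random tuples: 3.28) | 1.21 (random tuples: 1.38) |
| 3 | 5.17 to 6.46 | 1.72 to 2.16 |
| 4 | 9.23 to 10.8 | 2.74 to 3.20 |
| 7 | 28.0 to 30.3 | 7.16 to 7.76 |

Taylor expansion of parts (ii) and (iii) gives the exact price of approaching the RANSAC budget. As $b\downarrow1$,
$$a_2(b)\sim\frac{4}{3(b-1)},\qquad a_k(b)\sim\frac{k^2}{2(b-1)}\quad(k\ge3).$$
Since $R_2(b)\sim2/(b-1)$, the factor in part (i) is best possible for $k=2$.

## 5 Application Examples

Table 2 lists budgets that suffice for $\delta=0.01$. They are computed from Algorithm 1 and, for the other two methods, from the union bound in (1). They are not experimental measurements.

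**Table 2.** Points / hypotheses.

| Method | Planes ($k=3$, $C=50$) | Homographies ($k=4$, $C=20$) |
|---|---|---|
| SWIFT, all tuples | $651\ /\ 4.6\cdot10^7$ | $274\ /\ 2.3\cdot10^8$ |
| Algorithm 1 | $1842\ /\ 4.3\cdot10^6$ ($t=0.5$) | $1074\ /\ 5.1\cdot10^6$ ($t=0.6$) |
| RANSAC | $3.2\cdot10^6\ /\ 1.1\cdot10^6$ | $4.9\cdot10^6\ /\ 1.2\cdot10^6$ |

## 6 Discussion and Conclusion

For fixed $k$, a one-grab method can match the hypothesis count of RANSAC to within any factor $b>1$ while keeping $O(C\ln C)$ points. The best arrangement of tuples depends on the model. Pairs should always be clustered. Larger tuples should be spread at random when hypotheses are scarce, but not when they are plentiful.

For $k\ge3$, the constant $b_k$ given by our proof is close to 1, and we have not optimized it. Beyond $b_k$ we do not determine $a_k(b)$ exactly, and the budget at which random tuples stop being optimal remains open. The lower bounds do not cover methods that adapt to the data, for example by removing detected inliers or by using spatial proximity.

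## Appendix A: Proofs of Theorem 2 and Proposition 1

*Proof of Theorem 2.* Suppose that a given structure receives $n$ points, and put $y=(n-k+1)/\lambda$. A random tuple lies inside it with probability $\binom nk/\binom rk\ge p^ky_+^k$. It is therefore missed with probability at most $\exp(-\mu y_+^k)$. By convexity and (4),
$$\mu y_+^k\ge\mu t^k+\lambda(y-t)\ln(1/t).$$
Hence the probability of a miss is at most $t^{n-k+1}\exp(-\mu t^k-\lambda t\ln t)$. Now use $Et^n=(1-p+pt)^r\le e^{-\lambda(1-t)}$ and sum over the structures. ∎

*Proof of Proposition 1.* By the Poisson limit, the complete design on $\lceil xC\rceil$ points has $\Lambda\to L_k(x)$. It has $(1+o(1))x^kC^k/k!$ edges. Since $\Lambda$ adds over disjoint unions, $(1+o(1))\ln C/L_k(x)$ copies suffice by (2). ∎

## Appendix B: Proof of Theorem 3

Let $J$ be a multiset of vertices with independent Poisson$(x)$ multiplicities $J_v$, conditioned on its support being independent. Let $Z(x)=\sum_Jx^{|J|}/\prod_vJ_v!$, summed over such multisets. Then $q(H)=e^{-r\tilde p}Z(\tilde p)$.

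Call $v$ *addable* if $J+v$ has independent support. Let $F$ count the addable vertices, and let $D$ count the ordered pairs $(v,w)$ of addable vertices that cannot be added together. Then $Z'=Z\,EF$ and $Z''=Z\,E(F^2-D)$. With $f=EF$ and $n=E|J|=xf$, we obtain
$$f'=\operatorname{Var}F-ED,\qquad xf'=\operatorname{Cov}(F,|J|),\qquad xn'=\operatorname{Var}|J|>0 .$$
By Cauchy–Schwarz, $\operatorname{Var}F\ge xf'^2/n'$. Reindexing $J+w$ as $J$ gives
$$x\,ED=E\sum_wJ_w\,\#\{v:\ v\text{ is addable to }J-w\text{ but not to }J\}\le(k-1)(r-f).$$
Indeed, for each non-addable $v$, fix an edge that $v$ would complete. Then $w$ must be one of its other $k-1$ vertices, with $J_w=1$.

Since $n'=f+xf'$, these facts give $ff'/n'\ge-(k-1)(r-f)/x$. Equivalently, $(r-f)/n^{k-1}$ is non-increasing in $x$. As $x\to0$, we have $n\sim rx$ and $r-f\le(1+o(1))kmx^{k-1}$. So $U=f/r$ satisfies
$$r(1-U)\le km(xU)^{k-1}\quad\text{for all }x>0.$$
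At $x=z\tilde p$, this says that $U\ge t_z$ for the arguments $(r\tilde p,m\tilde p^{\,k})$. The first claim follows from $\Lambda=\int_0^{\tilde p}(r-f)\,dx$.

To prove (5), let $s_z$ solve $\lambda\ln(1/s)=k\mu(zs)^{k-1}$. By (3) and (4),
$$\frac{d}{dz}\Phi(z\lambda,z^k\mu)=\lambda h(s_z)+k\mu z^{k-1}s_z^k=\lambda(1-s_z).$$
Thus $\Phi(\lambda,\mu)=\lambda\int_0^1(1-s_z)\,dz$. The function $g(t)=(1-t)/t^{k-1}$ is decreasing, and $g(t_z)=\ln(1/s_z)/s_z^{k-1}>g(s_z)$. Hence $t_z<s_z$ and $\Phi<\Psi$.

Now let $s=1-y$ be the root $s_z$ for the arguments $(\kappa\lambda,\mu)$. It suffices to show that $1-t_z\le\kappa y$, and we may assume $\kappa y<1$. Since $(k-1)(\kappa-1)=1/2$, Bernoulli's inequality gives
$$\Big(\frac{1-y}{1-\kappa y}\Big)^{k-1}\ge1+\frac{y}{2(1-y)}\ge\frac{-\ln(1-y)}{y}.$$
Therefore $g(1-\kappa y)\ge\kappa\ln(1/s)/s^{k-1}=g(t_z)$, as required. ∎

## Appendix C: Proof of Theorem 4

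Put $\eta=4k\gamma$, which will be small in terms of $k$. All constants $c>0$ and all constants in $O(\cdot)$ depend only on $k$, and not on $\eta$.

We first reduce to small codegrees. We then construct a random independent set whose entropy cost would be $\lambda h(t)+\mu t^k$ in the absence of cycles. Finally, we show that the cycles, taken together, do not increase this cost beyond the stated error.

### C.1 Pruning

Choose $G\subseteq H$, on the same vertex set, to maximize $\Lambda(G)-t^kp^k|G|$. It suffices to prove the theorem for $G$. From now on, edges are those of $G$, and $\mu=p^k|G|$. Define
$$d(S)=p^{k-|S|}\,\#\{e\in G:e\supseteq S\}.$$

**Lemma 1.** *If $1\le|S|\le k-1$, then $d(S)\le\eta$.*

*Proof.* Let $o_f$ be the probability that $f$ is the only edge inside $X\cup f$. Then $q(G-f)-q(G)=p^ko_f$. Maximality gives $q(G-f)\ge q(G)\exp(t^kp^k)$, so $o_f\ge t^kq(G)$.

For nonempty $S\subseteq f$, let $\mathcal A(f,S)$ be the event that $X\cap f=f\setminus S$ and that $f$ is the only edge inside $X\cup f$. On this event $X$ is independent. Since $t^k(1-p)^k\ge1-\eta/2$,
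$$P(\mathcal A(f,S))=p^{k-|S|}(1-p)^{|S|}o_f\ge(1-\eta/2)\,p^{k-|S|}q(G).$$

Fix $S$ with $1\le|S|\le k-1$ and an edge $e\supset S$; if there is none, then $d(S)=0$. On $\mathcal A(f,S)$, the set $X\cup S$ contains the edge $f$ and no other. On $\mathcal A(e,e)$, it contains no edge. So the events $\mathcal A(f,S)$, for $f\supset S$, and $\mathcal A(e,e)$ are pairwise disjoint. Summing their probabilities gives $(1-\eta/2)(d(S)+1)\le1$, and the lemma follows. ∎

### C.2 A Random Independent Set

Let $\Delta=\sum p^{|e\cup f|}$, summed over ordered pairs of distinct edges with $|e\cap f|\ge2$. In a random ordering of the vertices, such a pair has a common last vertex with probability $|e\cap f|/|e\cup f|\ge1/k$. Fix an ordering in which the pairs with a common last vertex contribute at least $\Delta/k$.

Let $E_v$ be the set of edges with last vertex $v$. For $e\in E_v$, call $e^\circ=e\setminus\{v\}$ its *body*. Let $\Delta_v=\sum p^{|e^\circ\cup f^\circ|}$, summed over ordered pairs of distinct $e,f\in E_v$ with intersecting bodies. Then
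$$p\sum_v\Delta_v\ge\Delta/k. \tag{6}$$
Define
$$d_v=p^{k-1}|E_v|\le\eta,\qquad \hat u_v=\exp(-t^{k-1}d_v),\qquad \tau_v=t/\hat u_v\in[\tfrac12,2].$$
Let $W$ contain each vertex $v$ independently with probability $p\tau_v$. Write $\pi(S)=\prod_{x\in S}p\tau_x$ and $\sigma_v=\sum_{e\in E_v}\pi(e^\circ)$. For small $\eta$ we have $\sigma_v\le1/(2k)$.

Scan the vertices in order. Call $v$ *free* if no body of an edge in $E_v$ has been entirely accepted, and *accept* $v$ if it is free and lies in $W$. Let $u_v$ be the probability that $v$ is free.

The accepted set is independent. By Jensen's inequality, $\Lambda(G)$ is therefore at most the relative entropy of its law with respect to the law of $X$. For $0\le\tau\le2$, the relative entropy of Bernoulli$(p\tau)$ with respect to Bernoulli$(p)$ is $ph(\tau)+O(p^2)$. Put $w_v=1-h(\tau_v)\in[\frac12,1]$. The chain rule gives
$$\Lambda(G)\le p\sum_v(1-w_vu_v)+O(p\lambda).$$
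Direct substitution gives $1-w_v\hat u_v=h(t)+t^kd_v$, and $p\sum_vd_v=\mu$. Hence
$$\Lambda(G)\le\lambda h(t)+\mu t^k-p\sum_vw_v(u_v-\hat u_v)+O(p\lambda). \tag{7}$$

### C.3 Comparison with a Branching Process

Consider a branching process whose types are the vertices, started from one individual of type $v$. For each $e\in E_x$, an individual of type $x$ independently has a Poisson$(\pi(e^\circ))$ number of litters labelled $e$. Each such litter has one child of each type in $e^\circ$. Types decrease along generations, so the process is finite.

Call an individual *free* if none of its litters consists entirely of free children. By induction along the ordering, an individual of type $x$ is free with probability
$$\exp\Big(-\sum_{e\in E_x}\prod_{y\in e^\circ}p\tau_y\hat u_y\Big)=\hat u_x .$$

The total population $M$ is dominated by that of a fixed subcritical process with offspring distribution $(k-1)\cdot\text{Poisson}(1/(2k))$. So $EM^2=O(1)$.

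Some type occurs twice with probability $O(p)$. To see this, reveal the litters one individual at a time. For an individual of type $x$, the litters containing a given type $y$ have total rate at most $2^kp\,d(\{x,y\})=O(p)$. If $j$ individuals have been born so far, the next step thus creates a repetition, either with an old type or between two new litters, with probability $O(jp)$. Summing over the steps gives $O(p\,EM^2)=O(p)$.

A realization without repeated types is determined by its set $T$ of litter labels, which we call a *tree rooted at $v$*. Its vertex–edge incidence graph is a tree. Let $V(T)$ be its set of types; the root is the last vertex of $V(T)$. The probability of this realization is
$$\hat P(T)=\pi(V(T)\setminus\{v\})\exp\Big(-\sum_{x\in V(T)}\sigma_x\Big).$$

Let $\mathcal D_T$ be the event that $V(T)\setminus\{v\}\subseteq W$ and that $f^\circ\not\subseteq W$ for every edge $f\notin T$ whose last vertex is in $V(T)$. On this event, exploring from $v$ the edges whose bodies lie in $W$ yields exactly $T$. So the events $\mathcal D_T$ with a given root are disjoint. By induction from the leaves, on $\mathcal D_T$ the vertex $v$ is free in the scan exactly when it is free in $T$.

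The Harris inequality gives
$$P(\mathcal D_T)\ge\pi(V(T)\setminus\{v\})\prod_f\big(1-\pi(f\setminus V(T))\big),$$
with the product over the edges $f$ just described and $\pi(\emptyset)=1$. If $|f\cap V(T)|=1$, then $f\setminus V(T)=f^\circ$, and we apply $1-z\ge e^{-z}(1-z^2)$. Using also $\prod(1-z_i)\ge1-\sum z_i$, we obtain
$$P(\mathcal D_T)\ge\hat P(T)\big(1-O(p|V(T)|)-2^k\omega(T)\big), \tag{8}$$
where
$$\omega(T)=\sum_{f\notin T,\ |f\cap V(T)|\ge2}p^{|f\setminus V(T)|}.$$

Now sum over the trees whose root is free. The key point is that *a tree with exactly one edge never has a free root*. Treating the empty tree separately and applying (8) to the others gives
$$u_v-\hat u_v\ge g_v-2^k\sum_{\substack{T\text{ rooted at }v\\|T|\ge2}}\hat P(T)\,\omega(T)-O(p), \tag{9}$$
where $g_v=P(e^\circ\not\subseteq W\text{ for all }e\in E_v)-e^{-\sigma_v}$.

### C.4 The Gain from Overlaps

**Lemma 2.** *$g_v\ge c\Delta_v-O(p)$.*

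*Proof.* In this proof, bodies are those of the edges in $E_v$. Let $Y(S)$ count the bodies inside $S$, and put $\varphi(z)=e^{\sigma_vz}E(1-z)^{Y(W)}$ for $0\le z\le1$. Then $g_v=e^{-\sigma_v}(\varphi(1)-\varphi(0))$, and
$$\varphi'(z)=e^{\sigma_vz}\sum_B\pi(B)\,E\big[(1-z)^{Y(W)}-(1-z)^{Y(W\cup B)-1}\big],$$
where $B$ runs over the bodies. The bracket is at least $-1$, and it is nonnegative unless $B\subseteq W$, which has probability $O(p)$. It is at least $z$ on the event $\mathcal N_B=\{Y(W)=0,\ Y(W\cup B)\ge2\}$. Integrating,
$$g_v\ge\tfrac14\sum_B\pi(B)P(\mathcal N_B)-O(p).$$

For a body $B'\ne B$ that meets $B$, let $\mathcal M_{B'}$ be the event that $W\cap(B\cup B')=B'\setminus B$ and that every body inside $W\cup B$ lies inside $B\cup B'$. Since $|B'\setminus B|<k-1$, we have $\mathcal M_{B'}\subseteq\mathcal N_B$.

The first condition has probability at least $cp^{|B'\setminus B|}$. Given the first, the second fails with probability at most
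$$\sum_{S\subseteq B\cup B',\ |S|\le k-2}2^kd(S\cup\{v\})=O(\eta)\le\tfrac12 .$$
If $\mathcal M_{B'}$ and $\mathcal M_{B''}$ both hold, then $B''\subseteq B\cup B'$. So at most $4^k$ of these events hold at once. Therefore $P(\mathcal N_B)\ge c\sum_{B'}p^{|B'\setminus B|}$, with a smaller $c$. The lemma follows because $\pi(B)\ge(p/2)^{k-1}$. ∎

### C.5 The Loss from Cycles

**Lemma 3.** *Summing over trees with any root,*
$$p\sum_{|T|\ge2}\hat P(T)\,\omega(T)=O(\eta)(\Delta+p\mu).$$

*Proof.* Let $\Omega_n$ be the total weight $p^{|V(T)\cup f|}$ of the pairs $(T,f)$ with $|T|=n$, $f\notin T$ and $|f\cap V(T)|\ge2$. The left side is at most $\sum_{n\ge2}2^{kn}\Omega_n$.

Let $A$ be the symmetric matrix with zero diagonal and entries $A_{xy}=p^{k-1}\#\{e:x,y\in e\}$ for $x\neq y$. Its row sums are $(k-1)d(\{x\})$, so its spectral norm is at most $k\eta$. Also,
$$\operatorname{tr}A^2=p^{2k-2}\sum_{e,f}|e\cap f|\,(|e\cap f|-1)\le k^2(\Delta+p^{k-2}\mu)\le k^2(\Delta+p\mu).$$
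The last step, which bounds the terms with $e=f$, is where $k\ge3$ is essential.

Given $(T,f)$, choose distinct $x,y\in f\cap V(T)$ at the least possible distance $\ell$ in $T$. Let $T_0$ be the path of $\ell$ edges joining them, and give $(T_0,f)$ the weight $p^{|V(T_0)\cup f|}$.

For $\ell=1$, these pairs have total weight at most $\Delta$. For $\ell\ge2$, minimality implies that $f$ meets $V(T_0)$ only in $x$ and $y$. Then $T_0$ and $f$ form a cycle with $\ell+1$ edges and $(\ell+1)(k-1)$ vertices, so their total weight is at most $\operatorname{tr}A^{\ell+1}$. In both cases, the total weight is at most
$$(k\eta)^{\ell-1}k^2(\Delta+p\mu).$$

It remains to add the other $n-\ell$ edges of $T$. List the vertices of $T_0$ in the scan order. Add the remaining edges in breadth-first order, appending their new vertices to the list. Each added edge meets the earlier part of $T$ in exactly one vertex. The list positions of these attachment vertices form a non-decreasing sequence of length $n-\ell$ in $\{1,\dots,kn\}$, and there are at most $2^{(k+1)n}$ such sequences.

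For each added edge, record also which vertices of $f$ are among its other $k-1$ vertices. There are at most $2^k$ choices. These vertices exclude $x$ and $y$, so there are at most $k-2$ of them. Given these records, each added edge meets the union of $f$ and the earlier edges in a prescribed set $S$ with $1\le|S|\le k-1$. It multiplies the weight by $p^{k-|S|}$, so summing over its choices contributes at most $d(S)\le\eta$. Summing over $\ell$,
$$\Omega_n\le n\,2^{(2k+1)n}(k\eta)^{n-1}k^2(\Delta+p\mu).$$
For small $\eta$, the sum $\sum_{n\ge2}2^{kn}\Omega_n$ is therefore $O(\eta)(\Delta+p\mu)$. ∎

We now combine (6), (9) and Lemmas 2 and 3. Since $\frac12\le w_v\le1$,
$$p\sum_vw_v(u_v-\hat u_v)\ge\Big(\frac{c}{2k}-O(\eta)\Big)\Delta-O(p(\lambda+\mu)).$$
Fix $\eta$ so small that the coefficient of $\Delta$ is nonnegative. Then (7) proves Theorem 4. ∎

## Appendix D: Proof of Theorem 1

Let $\underline a(b)$ and $\overline a(b)$ be the lower and upper limits of $r^*/(C\ln C)$. If $a>R_k(b)$, then $\Phi(a,b)>1$. With $r=\lceil aC\ln C\rceil$ and $m=\lfloor bC^k\ln C\rfloor$, the root of (4) has a positive limit, and the bound of Theorem 2 tends to zero. Hence $\overline a(b)\le R_k(b)$.

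*Existence of the limit.* Fix $\beta>1$ and $\zeta>0$. By (2), for a suitable large $C_0$ there is a design with $r_0$ points, $m_0$ edges and exponent $\Lambda_0$ at $p=1/C_0$ such that
$$r_0x_0\le(\underline a(\beta)+\zeta)\Lambda_0,\qquad m_0x_0^k\le(\beta+\zeta)\Lambda_0,$$
where $x_0=-\ln(1-1/C_0)$. For large $C$, replace each vertex by $\lceil x_0C\rceil$ copies and each edge by all its transversals. Each group of copies meets $X$ with probability at least $1/C_0$, so the new design has $\Lambda\ge\Lambda_0$.

Fix $b'\in(1,b)$ and $\alpha\in(0,1)$. Take disjoint copies of these designs, using $\beta=b$ to supply a fraction $\alpha$ of the exponent $\ln(C/\delta)$ and $\beta=b'$ to supply the rest. For small $\zeta$ and large $C$, the union has at most $bC^k\ln C$ edges. Letting $\zeta\to0$ gives $\overline a(b)\le\alpha\underline a(b)+(1-\alpha)\underline a(b')$. Now let $\alpha\to1$.

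*Part (i).* By (2) and Theorem 3, $1\le\Psi(a_k(b),b)\le\Phi(\kappa a_k(b),b)$. Hence $\kappa a_k(b)\ge R_k(b)$.

*Part (ii).* For $k=2$, integration gives $\Psi(a,b)=a(1-\ln(1+x)/x)$ with $x=2b/a$. The value stated in the theorem thus solves $\Psi(a,b)=1$, and so it is a lower bound for $a_2(b)$. The function
$$\frac{x^2}{2L_2(x)}=\Big(2\int_0^1\frac{u\,du}{1+xu}\Big)^{-1}$$
increases strictly from 1 to $\infty$. So $x$ is well defined, and Proposition 1 with $x'\uparrow x$ gives the matching upper bound. Finally, $\Psi(R_2(b),b)>1$ by (5), so $a_2(b)<R_2(b)$.

*Part (iii).* As $b\downarrow1$, we have $R_k(b)\to\infty$, while the ratio in (3) is at most $1/h(1-\gamma)$ on $[0,1-\gamma]$. So for $b$ close to 1, the maximizer $t$ exceeds $1-\gamma$. Theorem 4 and (2) then give $1\le a_k(b)h(t)+bt^k$, that is, $a_k(b)\ge R_k(b)$.

*Part (iv).* Let $b\to\infty$. Proposition 1 with $x=b^{1/(k-1)}$ gives
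$$a_k(b)\le1+O\big(b^{-1/(k-1)}\ln b\big).$$
Taking $t=(\ln b/(kb))^{1/(k-1)}$ in (3) and using $1/h(t)\ge1+t\ln(1/t)$ gives
$$R_k(b)\ge1+\Big(\frac1{k-1}-\frac1k-o(1)\Big)\,t\ln b .$$
The second excess over 1 is larger than the first by a factor of order at least $(\ln b)^{1/(k-1)}$. ∎

## References

[1] M. Jaberi, M. Pensky, and H. Foroosh, "Sparse one-grab sampling with probabilistic guarantees," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 41, no. 12, 2019.

[2] M. A. Fischler and R. C. Bolles, "Random sample consensus: A paradigm for model fitting with applications to image analysis and automated cartography," *Commun. ACM*, vol. 24, 1981.

[3] D. J. Newman and L. Shepp, "The double Dixie cup problem," *Amer. Math. Monthly*, vol. 67, 1960.

[4] T. E. Harris, "A lower bound for the critical probability in a certain percolation process," *Proc. Cambridge Philos. Soc.*, vol. 56, 1960.

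[5] P. J. Rousseeuw and K. Van Driessen, "Computing LTS regression for large data sets," *Data Mining Knowl. Discovery*, vol. 12, 2006.

[6] F. Mousset, A. Noever, K. Panagiotou, and W. Samotij, "On the probability of nonexistence in binomial subsets," *Ann. Probab.*, vol. 48, 2020.

[7] M. Jenssen, W. Perkins, A. Potukuchi, and M. Simkin, "Lower tails for triangles inside the critical window," arXiv:2411.18563, 2024.

[8] M. Jenssen, W. Perkins, A. Potukuchi, and M. Simkin, "The replica symmetric solution for hypergraph independent sets in the critical regime," arXiv:2610.10433, 2026.

[9] J. Cooper, K. Dutta, and D. Mubayi, "Counting independent sets in hypergraphs," arXiv:1310.6672, 2013.

[10] "On random independent sets and colorings of triangle-free hypergraphs," arXiv:2612.22631, 2026.

[11] G. Kozma and W. Samotij, "Lower tails via relative entropy," *Ann. Probab.*, vol. 51, 2023.

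[12] J. Cutler and A. J. Radcliffe, "The maximum number of complete subgraphs in a graph with given maximum degree," *J. Combin. Theory Ser. B*, vol. 104, 2014.

[13] A. Sah, M. Sawhney, D. Stoner, and Y. Zhao, "The number of independent sets in an irregular graph," *J. Combin. Theory Ser. B*, vol. 138, 2019.

[14] D. de Caen, "Extension of a theorem of Moon and Moser on complete subgraphs," *Ars Combin.*, vol. 16, 1983.

[15] E. Davies, M. Jenssen, W. Perkins, and B. Roberts, "On the average size of independent sets in triangle-free graphs," arXiv:1606.01043, 2016.

[16] "Improving de Caen's bound for Turán systems via Poisson insertion," arXiv:2612.38780, 2026.

[17] K. Joag-Dev and F. Proschan, "Negative association of random variables with applications," *Ann. Statist.*, vol. 11, 1983.
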